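# Position-Indexed and Position-Free Formulations for the Time-Dependent Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The All-k model of Godinho, Gouveia and Pesneau requires, for every node k, that one position-indexed flow be a mixture of circuits with exactly n arcs that pass once through k. We bound what the position index contributes to its linear programming relaxation. For position-independent costs in [0,C], the All-k bound exceeds the Held–Karp bound by O(C), however large the instance.

This follows from a theorem on the whole hierarchy in which every set of at most r nodes has its own circuit subproblem. If the costs lie in [0,C] and are constant on each of p periods of nearly equal length, replacing positions by periods and dropping the length restriction on individual circuits loses only O(rp²C). For position-independent costs, r = 3 is the first level that can beat the Held–Karp bound by more than O(C).

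We also show that, on metric travelling salesman instances, the All-k model has exactly the worst-case integrality ratio of the Held–Karp relaxation, even when it is strengthened by the linear ordering equalities.

## 1. Introduction

Let V = {1,…,n} be the node set of a complete directed graph with depot 1. In the Time-Dependent Travelling Salesman Problem (TDTSP), arc (i,j) costs $c^h_{ij}\ge 0$ when it is the h-th arc of the tour, and a cheapest Hamiltonian circuit is sought. Position-independent costs give the Asymmetric Travelling Salesman Problem (ATSP). The costs $(n-h)d_{ij}$ give the Cumulative Travelling Salesman Problem (CTSP).

Picard and Queyranne (1978) modelled the TDTSP as a flow in a layered graph. This graph still underlies the exact methods for the problem (Abeledo et al. (2013), Soulignac (2027)). Godinho, Gouveia and Pesneau (2014) strengthened the model with one circuit subproblem per node. They obtained the All-k model, with O(n⁴) variables, and then the E-All-k model by adding linear ordering equalities. On instances with up to about 50 nodes they reported gaps near zero for the CTSP, and the best gaps known to them among compact models for the ATSP.

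Without the position index, one flow subproblem per node gives just the Held–Karp bound (see Langevin et al. (1990)). Any improvement made by All-k is therefore due to the index, which fixes the length of each circuit and synchronizes the subproblems. How large can this improvement be, and would richer subproblems make better use of the index? The classifications of Padberg and Sung (1991), Gouveia and Voss (1995), Öncan et al. (2009) and Godinho et al. (2011) order formulations by dominance. As far as we know, no upper bound of the kind given below has been proved for All-k.

Let All(r) be the model with one subproblem for every set of at most r nodes, so that All(1) is All-k. Our main result (Theorem 4.1) compares All(r) with a position-free model for all nonnegative costs. When the costs lie in [0,C] and are constant on p periods of nearly equal length, the two bounds differ by O(rp²C). No triangle inequality is needed. We also prove the following.

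i) For the ATSP with costs in [0,C], All(1) and All(2) are within O(C) of the Held–Karp bound. All(3) can exceed it by a factor 6/5 on arbitrarily large instances with bounded costs (Section 5).

ii) For the TSP on uniform random points in a square, the integrality ratio of E-All-k converges to that of the Held–Karp relaxation, which is larger than one. The two worst-case ratios also coincide, for asymmetric and for symmetric metrics (Section 6).

iii) For the CTSP on such random points, a position-free model with O(n³) variables reproduces the All-k bound to any fixed relative accuracy, with probability tending to one (Section 7).

Our constants are large, so these statements concern large instances and do not conflict with the reported experiments.

The proof adapts several known ideas. We cut walks at a random phase, as in tour partitioning (Haimovich and Rinnooy Kan (1985)), and we spread a static flow over time (see Fleischer and Skutella (2007)). The main difficulty is that all subproblems must end up with exactly the same layered flow. We achieve this by absorbing their differences into a small amount of random tours. This is in the spirit of absorption in Hamilton decompositions (Kühn and Osthus (2013)), and one step is a contention resolution argument (Chekuri et al. (2014)).

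Throughout, v(P) is the linear programming bound of model P. We write HK for the Held–Karp bound, given by the degree and subtour elimination constraints. Constants in O(·) are absolute.

## 2. Position-Indexed Formulations – The All(r) Models

Let V′ = V∖{1} be the set of customers and let N = n−1. An *n-circuit* is a sequence $\pi=(1,\pi_1,\dots,\pi_N,1)$ with $\pi_h\in V'$ and $\pi_h\ne\pi_{h+1}$. Customer $\pi_h$ occupies *stage* h, and the depot occupies stages 0 and n. The arc in position h joins stages h−1 and h. A *tour* is an n-circuit without repeated customers.

An n-circuit is a path in the layered graph whose inner nodes are the pairs (h,v), with 1 ≤ h ≤ N and v ∈ V′. We write $z^\pi$ for its incidence vector. For a flow z in this graph, z(h,v) is the flow through (h,v), and $\sum_h z(h,v)$ is the *load* of v. The Picard and Queyranne polytope PQ consists of the unit flows with all loads equal to one.

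For K ⊆ V′, let $P_K$ be the convex hull of the n-circuits that contain each node of K exactly once. We call the nodes of K *terminals*. Such subproblems are familiar from state-space augmentation (Boland et al. (2006)). For r ≥ 1 we define

$$v(\mathrm{All}(r))=\min\{c\cdot z:\ z\in P_K\text{ for all }K\subseteq V',\ |K|\le r\}.$$

Godinho et al. (2014) describe each $P_{\{k\}}$ exactly, so All(1) is the relaxation of their All-k model. They also show that it implies the subtour elimination constraints.

Let T be the convex hull of the tours, so that $T\subseteq P_K$ for every K. Let U be the mean of a uniformly random tour. It equals 1/N on depot arcs and 1/(N(N−1)) on all other arcs.

A vector on the layered arcs is *δ-light* if it is nonnegative and, at every inner node, its sums over the entering arcs and over the leaving arcs are each at most δ/N. For instance, U is 1-light.

## 3. Position-Free Formulations – The Free(r) Models

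Divide the stages 1,…,N into intervals $I_1,\dots,I_p$, called *periods*, of sizes $n_t\ge m\ge2$. Consider a tuple $(W_1,\dots,W_p)$ of nonempty walks in V′, of arbitrary lengths. Its *record* lists, for each t,

- the arc counts $x^t$ and the node counts $y^t$ of $W_t$;
- the indicator vectors $\mu^t$ and $\nu^t$ of the first and last nodes of $W_t$.

The tuple is a *K-tuple* if each node of K occurs exactly once in it.

Let $Q_K$ be the convex hull of the records of K-tuples, plus the cone generated by cycles that avoid K. A cycle may be placed in any period t, and contributes only to $x^t$ and $y^t$. By flow decomposition, $Q_K$ is a projection of the unit flows in a network with states (period, node, set of terminals already seen). This network has $O(p2^{|K|}n^2)$ arcs.

For period costs $e=(e^1,\dots,e^p)$, the model Free(r) is

$$F_r(e)=\min\Big\{\sum_t e^t\cdot x^t:\ (x,y,\mu,\nu)\in Q_K\text{ for all }|K|\le r,\quad y^t(V')=n_t\text{ for all }t\Big\}.$$

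Lengths are now prescribed only on average, and the subproblems need agree only on totals over periods. Taking K = {v} gives $\sum_t y^t_v=1$.

The first level is a Held–Karp system with one copy per period. Below, x(A,B) is the sum of x over the arcs from A to B.

**Proposition 3.1** – The feasible set of Free(1) consists of the nonnegative solutions of

$$\mu^t_v+x^t(V',v)=y^t_v=\nu^t_v+x^t(v,V')\qquad\text{for all }t,v,\tag{F1}$$

$$\mu^t(V')=1,\qquad y^t(V')=n_t,\qquad \sum_t y^t_v=1,\tag{F2}$$

$$\mu^t(S)+x^t(V'\setminus S,S)\ge y^t_k\qquad\text{for all }t\text{ and }k\in S\subseteq V'.\tag{F3}$$

*Proof:* Necessity is immediate. For sufficiency, fix k and t. By (F3) and the max-flow/min-cut theorem, $x^t$ contains paths of total weight $y^t_k$ from the supplies $\mu^t$ to k. They exhaust all flow into k. The remainder decomposes into paths starting at k, of total weight $y^t_k$, and paths and cycles avoiding k.

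Join the paths that end at k to those that start there. Apart from the cycles, we obtain a random walk that visits k once with probability $y^t_k$ and otherwise avoids it. As $\sum_t y^t_k=1$, the p walks can be coupled so that exactly one of them visits k. Δ

## 4. Relating the Two Families of Models

Let $\underline c^{\,t}_{ij}$ and $\overline c^{\,t}_{ij}$ be the minimum and maximum of $c^h_{ij}$ over the positions h with $h-1,h\in I_t$.

**Theorem 4.1** – Let all costs lie in [0,C], and let every period have at least m ≥ 2 stages. Then, for every r ≥ 1,

$$F_r(\underline c)\ \le\ v(\mathrm{All}(r))\ \le\ F_r(\overline c)+O\big(r\,(n/m)^2\,C\big).$$

In particular, if the period lengths differ by at most one and $\underline c=\overline c$, the two bounds differ by O(rp²C).

The proof has two steps. The first treats each subproblem separately and produces layered flows that lie just below one common vector. The second makes them equal.

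**Proposition 4.2** – Let m/r exceed a sufficiently large absolute constant, and put δ = rN/m². Let (x,y,μ,ν) be feasible for Free(r). Suppose that, for each |K| ≤ r, it is the mean record of a random K-tuple. Then there are a vector w and points $z^K\in P_K$, for |K| ≤ r, such that every $w-z^K$ is O(δ)-light and

$$c\cdot w\le\sum_t\overline c^{\,t}\cdot x^t+O(\delta nC).$$

*Proof:* Put σ = r/m. Reserve the last stage of each period except $I_p$ as a *separator*. This leaves $\ell_t\in\{n_t-1,n_t\}$ *working* stages in period t. Fix K and draw the K-tuple $(W_1,\dots,W_p)$. We turn it into an n-circuit, using an auxiliary blank symbol ∗.

*Step 1 – Cutting.* Let L = ⌊m/(4r)⌋. Delete every L-th arc of $W_t$, with a uniformly random phase, so that each arc is deleted with probability 1/L = O(σ). The pieces have at most L nodes. Their expected number is $b_t=1+(n_t-1)/L=O(\sigma n_t)$.

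Append a blank to each piece and regard the result as a closed walk through ∗. In total, the expected counts of the arcs (a,b), (a,∗) and (∗,b) in these closed walks are at most $x^t_{ab}$, $\nu^t_a+1/L$ and $\mu^t_b+1/L$, respectively.

Keep the closed walks that contain a terminal. Their total length is at most r(L+1) ≤ m/2. Let G ≥ 2 be $\ell_t$ minus this length.

*Step 2 – Restoring the length.* The expected arc counts of the discarded closed walks form a circulation f on (V′∖K)∪{∗}. Its total mass is

$$|f|=n_t+b_t-\ell_t+\mathbb E G\ \ge\ n_t/2.$$

Generate G−1 consecutive symbols of the stationary Markov chain whose arc distribution is f/|f|, and append a blank. Concatenate this string with the kept walks. We obtain a cyclic word of length exactly $\ell_t$, with the same terminals as $W_t$.

In expectation, the chain restores the fraction $(\mathbb EG-1)/|f|$ of the discarded node counts, and at most this fraction of the discarded arc counts. This fraction lies between 1−O(σ) and 1. Each end of the chain equals a given customer with probability at most 2/m. The expected counts in the cyclic word therefore satisfy

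$$\#(a,b)\le x^t_{ab},\qquad \#(a,*)\le\nu^t_a+O(\sigma),\qquad \#(*,b)\le\mu^t_b+O(\sigma),\tag{1}$$

$$(1-O(\sigma))\,y^t_v\le\#(v)\le y^t_v,\qquad \#(*)=O(\sigma n_t).\tag{2}$$

*Step 3 – Rotating.* Rotate the word uniformly at random and write it on the working stages of period t. The probability of a symbol at a given working stage is its expected count divided by $\ell_t$. The same holds for a pair of symbols at two consecutive working stages.

*Step 4 – Filling.* Fill the separators one at a time. Each receives a uniformly random customer that differs from its neighbours and from the earlier separators. If a terminal is drawn, its other occurrence is erased and becomes a blank. Then fill the blanks one at a time, each with a uniformly random customer outside K that differs from its neighbours.

The result is an n-circuit containing each terminal once. Let $z^K\in P_K$ be its mean.

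*The common vector.* Since p/N ≤ 1/m, each draw in Step 4 gives a specified customer with conditional probability at most

$$1/(N-r-p-2)=(1+O(\sigma))/N.$$

Given the outcome of Step 3, a specified stage is thus erased with probability O(σ). Define $w^\circ$, independently of K, by the following table.

| Position of the arc (a,b) | Value of $w^\circ$ |
|---|---|
| between working stages of period t | $x^t_{ab}/\ell_t+(\nu^t_a+\mu^t_b)/(\ell_tN)$ |
| from period t to a separator | $y^t_a/(\ell_tN)$ |
| from a separator to period t | $y^t_b/(\ell_tN)$ |
| leaving the depot | $y^1_b/\ell_1$ |
| entering the depot | $y^p_a/\ell_p$ |

We claim that $z^K\le w^\circ+O(\delta)U$. Consider the first row, and recall that $y^t_v\le1$. By (1) and (2):

- the case where neither end is a filled blank contributes at most $x^t_{ab}/\ell_t$;
- the case where only b is a filled blank contributes at most $(\nu^t_a+O(\sigma))/(\ell_tN)$, erasures included, and symmetrically for a;
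- the case where both ends are filled blanks contributes O(σ/N²).

The errors are O(σ/(mN)) = O(δ/N²), as required.

In the second row, the case where a was written in Step 3 contributes at most $(1+O(\sigma))y^t_a/(\ell_tN)$. Otherwise its stage was blank already, or it was erased by another separator. The probability that this happens and the adjacent separator receives b is O(σ/N + p/N²) = O(σ/N). Filling the stage with a gives a further factor O(1/N). The third row is symmetric. In the last two rows, filled blanks contribute O(σ/N). Since σ ≤ δ, the claim follows.

Let $w=w^\circ+B\delta U$, where the absolute constant B is large enough that $w\ge z^K$ for all K. By (F1), the entering and leaving sums of w at (h,v) are at most

- $y^t_v/\ell_t+O(\delta/N)$ if h is a working stage of period t;
- $1/N+O(\delta/N)$ if h is a separator.

At a working stage, (2) and the bound on erasures give $z^K(h,v)\ge(1-O(\sigma))y^t_v/\ell_t$. At a separator, v is excluded from the draw with probability O(1/m+p/N), so $z^K(h,v)\ge(1-O(\sigma))/N$. As σ/m = δ/N, the vector $w-z^K$ is O(δ)-light.

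Finally, the terms $x^t_{ab}/\ell_t$ cost at most $\sum_t\overline c^{\,t}\cdot x^t$. The other terms of $w^\circ$ have total mass O(p), and p ≤ δn. Together with c·U ≤ nC, this gives the cost bound. Δ

The second step is proved in the Appendix.

**Proposition 4.3** – Let N be sufficiently large, r ≥ 1 and δ > 0. Suppose that $z^K\in P_K$ and that $w-z^K$ is δ-light, for every |K| ≤ r. Then All(r) has a feasible point z ≤ w + O(δ)U.

*Proof of Theorem 4.1:* Cutting an n-circuit at the period boundaries gives a tuple whose record is a linear function of $z^\pi$. This function maps $P_K$ into $Q_K$ and gives $y^t(V')=n_t$. Since costs are nonnegative, the first inequality follows.

If m² = O(rn), the second inequality holds because every tour costs at most nC. We may therefore assume that m²/(rn) is large, and then so are m/r and N.

Take an optimal solution for $F_r(\overline c)$ and mix it, with weight η > 0, with the mean record of a uniformly random tour. For each K, the cycles in the representation in $Q_K$ can now be removed. A cycle through v in period t is inserted, a suitable random number of times, into those tours that visit v in period t. The mixture thus satisfies the hypothesis of Proposition 4.2. Apply Propositions 4.2 and 4.3, and let η tend to zero. Δ

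## 5. The ATSP – Which Subproblems Are Strong

In this section and the next, costs do not depend on positions.

We use the following theorem of Lomonosov and Frank (see Frank (1989)). Let R be a set of nodes of an Eulerian directed multigraph. An R-path joins two distinct nodes of R and has no inner node in R. The maximum number of arc-disjoint directed R-paths is $\sum_{s\in R}\lambda(s)$, where λ(s) is the size of a minimum cut from s to R∖{s}.

**Corollary 5.1** – For every ATSP instance with costs in [0,C],

$$HK\le v(\text{All-k})\le v(\mathrm{All}(2))\le HK+O(C).$$

*Proof:* Only the last inequality is new. By Theorem 4.1 with p = 1, it suffices to show that $F_2(c)\le HK$.

Let x be a rational optimal Held–Karp solution, choose q so that qx is integral, and let R = {1,j,k}. In the multigraph qx, every node has in-degree and out-degree q, and λ(s) = q for s ∈ R. So there are 3q arc-disjoint R-paths, and they use all arcs incident with R. The remaining arcs form cycles avoiding R.

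Count the paths by their endpoints and divide by q. This gives a doubly stochastic 3×3 matrix with zero diagonal, which is a convex combination of the two cyclic permutations. Hence x is the mean of a random closed walk passing exactly once through each of 1, j and k, plus cycles avoiding these nodes.

Deleting the depot gives a record in $Q_{\{j,k\}}$. This record does not depend on j and k, and it costs at most HK. Δ

The corollary does not extend to the next level.

**Proposition 5.2** – For every M there is a metric instance with 3M+1 nodes and costs O(1) such that HK ≤ 10M and v(All(3)) ≥ 12M.

*Proof:* On the nodes {1,a,b,d}, take the 2-cycles (1,a) and (b,d) with arcs of length 2, and the cycle (1,b,a,d) with arcs of length 3. Weight 1/2 on all eight arcs is a Held–Karp solution of cost 10.

A closed walk through all four nodes uses a positive even number of arcs of length 3. If it uses exactly two, inspection of the four choices shows that it needs at least three arcs of length 2. Its length is therefore at least 12.

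Identify node 1 in M copies of this graph and take shortest-path distances. Chain the M fractional solutions, joining the exit flow of one copy to the entry flow of the next by their product. The result costs 10M and supports a unit flow from the depot to every customer. Thus HK ≤ 10M.

The distance is a sum of M functions, where the i-th is obtained by collapsing all other copies to node 1. If K consists of the three customers of copy i, the i-th function is at least 12 on $P_K$. Summing over i completes the proof. Δ

By Theorem 4.1, Free(3) attains 12M − O(1) on these instances. The gain comes from the third terminal and does not need the position index.

## 6. The Linear Ordering Equalities – The E-All-k Model

In a solution of All-k, let $v^k_j$ be the expected number of visits to j before k in the random n-circuit of subproblem k. The E-All-k model adds the equalities $v^k_j+v^j_k=1$.

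**Corollary 6.1** – For symmetric costs in [0,C], v(E-All-k) = v(All-k) ≤ HK + O(C). For n independent uniform points in the unit square, the ratio of the optimal tour length to v(E-All-k) converges almost surely to a constant larger than one.

*Proof:* Reverse every n-circuit with probability 1/2. The subproblems still share one flow, and its cost is unchanged. Since j has load one, we now have $v^k_j=1/2$. Corollary 5.1 gives the first claim.

For random points, the optimum and HK, divided by √n, converge almost surely to positive constants (Beardwood et al. (1959), Goemans and Bertsimas (1991)). The second constant is strictly smaller than the first (Frieze and Pegden (2017)), and C ≤ √2. Δ

Reversal is not available for asymmetric costs, but a different construction settles the worst case.

**Proposition 6.2** – For every metric ATSP instance I and every ε > 0, there is a metric instance I′ with the same optimum on which v(E-All-k) ≤ HK(I) + ε. If I is symmetric, so is I′.

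*Proof:* Let η > 0 be small, with 1/η an integer. Let x be an optimal Held–Karp solution of I mixed, with weight η, with a fixed tour. Decompose as in Corollary 5.1 and insert the cycles into that tour. For every customer s, we then have that x is the mean of a random closed walk $W^s$ of bounded length that passes exactly once through 1 and s.

To form I′, replace each customer by seven coincident copies. Add Q *idle* customers coincident with the depot, where Q is large. The optimum is unchanged. Let N be the number of customers of I′. For each of them, k, we build a random cyclic word of length N.

We first use the nodes of I as letters. If k is a copy of the customer s, the *main part* of the word is $W^s$ with node 1 deleted. If k is idle, we use any $W^s$ in the same way. Next select at most one customer j of I, each with probability η, and add an *excursion*, namely a run of 6/η letters j. With probability $\rho_j$ it begins ⌊N/3⌋ letters after the start of the main part, and otherwise ⌊2N/3⌋ letters after it. All remaining letters are 1.

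We make one exception when k is a copy of s. If s is selected, its excursion has only six letters. If s is not selected, its letter in the main part is expanded to a run of seven.

For every k, each letter j ≠ 1 has expected count 7. A pair of distinct consecutive letters (i,j) has expected count $x_{ij}$, increased by η if i or j is 1. These values determine the expected counts of the pairs (j,j). So all pair counts are independent of k and ρ.

We now replace letters by copies.

- If k is a copy of s, assign the seven copies to the seven letters s by a uniformly random bijection.
- If k is idle, place it on each end letter of each run of 1's with probability 1/Q. With the remaining probability, place it on the second letter after the main part.
- Fill all other letters, along each run, with uniformly random copies that differ from k and from the preceding copy.

Then k occurs exactly once. Each pair count is divided evenly among the corresponding ordered pairs of distinct copies. This follows from symmetry, except for pairs involving an idle k. Those pairs receive their even share because k has a share 1/Q of the run ends and has one predecessor and one successor.

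Rotate the word uniformly and insert the depot. The mean of the resulting n-circuit is the same for every k, so it is feasible for All-k. As Q → ∞, its cost is at most

$$c\cdot x+\eta\sum_j(c_{1j}+c_{j1})+o(1).$$

It remains to choose ρ, separately for each k. Let j be a customer of I of which k is not a copy. Letters of its excursion precede k with probability 1/3+o(1) when $\rho_j=1$, and with probability 2/3+o(1) when $\rho_j=0$. The expected number of letters j before k is thus at most 3+o(1) in the first case and at least 4−o(1) in the second, whatever the other coordinates of ρ are. By the Poincaré–Miranda theorem, some ρ makes all these numbers equal to 7/2.

Hence $v^k_i=1/2$ for every copy i of such a customer j. The same holds, by symmetry, if i and k are copies of the same customer. Finally, the stage of k is uniform, so $\sum_{i\ne k}v^k_i=(N-1)/2$. The idle customers other than k are interchangeable, so they also have $v^k_i=1/2$. Taking η small and then Q large finishes the proof. Δ

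Since E-All-k dominates the Held–Karp relaxation, we obtain

**Corollary 6.3** – On metric ATSP instances, E-All-k and the Held–Karp relaxation have the same worst-case integrality ratio. The same is true on symmetric metric instances.

The ratio is therefore at least 2 in the asymmetric case (Charikar et al. (2006)) and at least 4/3 in the symmetric case. Our solution has $v^k_j=1/2$, which is the barycentre of the linear ordering polytope. Adding every valid inequality of that polytope would thus not change the ratio.

## 7. The Cumulative Problem

Let $c^h_{ij}=(n-h)d_{ij}$, where d satisfies the triangle inequality. Let D be the largest distance and τ the length of a shortest tour. Take p ≤ N/2 periods whose lengths differ by at most one.

**Corollary 7.1** – Under these assumptions,

$$0\le v(\text{All-k})-F_1(\underline c)\le O\big(n\tau/\sqrt p+p^2nD\big).$$

For independent uniform points in the unit square and fixed p, the relative difference is O(1/√p) with probability tending to one.

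*Proof:* Take an optimal solution for $F_1(\underline c)$. We may assume that $d\cdot x^t\le\tau$ for every t. Otherwise, draw a set of $n_t$ customers with marginals $y^t$ and visit it in the order of a shortest tour. The mean of this path satisfies (F1)–(F3) and can replace the solution in period t.

Now raise $\underline c$ to $\overline c$, and let J = ⌈√p⌉. Each of the last J periods gains O(nτ/p) in cost. In every other period the weight n−h increases by a factor 1+O(1/J). As $F_1(\underline c)\le n\tau$, the total increase is O(nτ/√p). Theorem 4.1 with C = nD gives the first claim.

For random points, τ = O(√n) and D ≤ √2. With probability tending to one, at least N/2 customers are at distance Ω(1/√n) from all other points. At least N/4 units of their load lie outside the last ⌊N/4⌋ stages. Hence $v(\text{All-k})=\Omega(n^{3/2})$, and the second claim follows. Δ

## 8. Conclusion

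In circuit formulations with r terminals per subproblem, and with costs constant on p periods of nearly equal length, the position index is worth at most the cost of O(rp²) most expensive arcs. For the ATSP, the All-k model is therefore asymptotically equivalent to the Held–Karp relaxation whenever the largest arc cost is negligible compared with the bound. Within this hierarchy, a gain proportional to the bound requires at least three terminals.

We do not know whether the dependence on r and p is best possible. We also leave open whether, on individual asymmetric or time-dependent instances, E-All-k is close to a position-free model with linear ordering equalities.

## Appendix

We prove Proposition 4.3 through three lemmas. Throughout, N is sufficiently large and inequalities between vectors hold coordinatewise. The first lemma says that PQ and T coincide within a fixed relative distance of U.

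**Lemma A.1** – If z ∈ PQ and |z−U| ≤ U/40, then z ∈ T.

*Proof:* Let 𝓛 be the space of signed layered flows that satisfy flow conservation and have value zero and all loads zero. For f ∈ 𝓛 put $\|f\|=\max_e|f_e|/U_e$. Let M = ⌊N/9⌋ and θ = M/(2N) ≥ 1/20. We show that for every f ∈ 𝓛 with ‖f‖ ≤ 1 there is ζ ∈ T such that

$$\|\zeta-U-\theta f\|\le\theta/2.\tag{3}$$

This suffices. By (3), f = (ζ−U)/θ + f′/2 with f′ ∈ 𝓛 and ‖f′‖ ≤ 1. Iterating gives $U+\theta f/2=\sum_{i\ge1}2^{-i}\zeta_i\in T$.

*Random pairs of stages.* Identify the stages with the integers modulo N, and draw s uniformly from {2,…,N−2}. Choose M pairs {i,i+s} whose 2M stages are distinct and pairwise nonconsecutive. A greedy choice works, because each chosen i excludes at most nine values. Shift all pairs by a common uniform amount. Each stage is then paired with probability 2M/N. Given this, its partner is uniform among the N−3 stages that are neither equal nor adjacent to it.

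*Biased exchanges.* Draw a uniform tour π independently. For a pair A, let $\pi^A$ be obtained by exchanging the customers at its two stages, and put $d_A=z^\pi-z^{\pi^A}$. Different pairs affect disjoint positions, so their effects add.

Let $g_e=f_e/U_e$. Then $|g\cdot d_A|\le8$. Exchange each pair independently with probability $1/2-(g\cdot d_A)/16$, and let ζ ∈ T be the mean of the resulting tour. The map $\pi\mapsto\pi^A$ preserves the uniform distribution and negates $d_A$. Therefore

$$\zeta_e-U_e=\frac1{16}\,\mathbb E\sum_A(g\cdot d_A)(d_A)_e=\frac{U_e}{8}\cdot\frac{2M}{N}\sum_h\mathbb E\big[g\cdot d_{\{h,h'\}}\mid e\in\pi\big].\tag{4}$$

Here h runs over the customer stages at the ends of e, and h′ is the random partner of h.

*Evaluation of (4).* Put $\bar g(h,v)=Nf(h,v)$, and put $\bar g=0$ at the depot. By flow conservation, $\bar g(h,v)$ is the average of g over the arcs entering (h,v), and also over the arcs leaving it. Since f ∈ 𝓛, it averages to zero over v for fixed h, and over h for fixed v.

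Condition on e = (a,b) being the arc of π in position h, and exchange stage h with h′. At the price of an error O(1/N), we may treat h′ as uniform, the two affected pairs of arcs as disjoint, and the other customers involved as independent and uniform. The means of g on the four old arcs are then

$$g_e,\qquad \bar g(h,b),\qquad 0,\qquad 0.$$

On the two new arcs at stage h the means are $\bar g(h-1,a)$ and 0. On each new arc at stage h′ the mean is the average of $\bar g(h',b)$ over h′, which is 0. So this term of (4) is

$$g_e+\bar g(h,b)-\bar g(h-1,a)+O(1/N).$$

Symmetrically, exchanging stage h−1 gives $g_e-\bar g(h,b)+\bar g(h-1,a)+O(1/N)$. The two terms add up to $2g_e+O(1/N)$.

For a depot arc only one term is present. It also equals $2g_e+O(1/N)$, because $g_e$ is the value of $\bar g$ at the customer end of e. Thus ‖ζ−U−θf‖ = O(θ/N), which proves (3). Δ

**Lemma A.2** – If s is (1/40)-light, there is ξ ∈ T with s ≤ ξ ≤ s + B₁U, where B₁ is an absolute constant.

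*Proof:* Say that two layered arcs conflict if they share a customer or if their positions differ by at most two. Each position has s-weight at most 1/40. The arcs touching a given customer have weight at most 2/40. So the arcs in conflict with a given arc have weight at most 9/40.

Activate each arc e independently with probability $2s_e$. With probability at least $s_e$, arc e is active and no conflicting arc is. By discarding such arcs at random, we can keep each e with probability exactly $s_e$, with no two kept arcs in conflict.

The kept arcs prescribe distinct customers, and there is a free stage between any two of them. At least N/4 stages are free. Assign the remaining customers to these stages uniformly, and let ξ be the mean of the resulting tour. Clearly ξ ≥ s.

A given pair (h,v) is prescribed with probability O(1/N). An arc between customers that is used but was not kept has an end at a free stage, so this event has probability O(1/N²). A given depot arc is used with probability O(1/N). This proves the upper bound. Δ

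**Lemma A.3** – Let $\lambda\in[-1/3,1/3]^{V'}$ have sum zero and vanish on K. Then there is $\zeta\in P_K$ with loads 1+λ and ζ ≤ 8U.

*Proof:* The vectors in $[-1,1]^{V'\setminus K}$ with sum zero form a polytope with integral vertices. So 3λ is a convex combination of vectors $\mathbf 1_A-\mathbf 1_{A'}$, where A and A′ are disjoint, have equal size and avoid K. Splitting each such pair into three nearly equal parts shows that λ is a convex combination of such vectors with |A| ≤ N/4.

For one of these vectors, double the customers in A, remove those in A′, and order the resulting multiset uniformly. Two equal customers are adjacent with probability at most 2|A|/N ≤ 1/2. Condition on this not happening. We obtain a random n-circuit with the required loads, in which each arc e has probability at most $2\cdot4U_e$. Now take the convex combination. Δ

*Proof of Proposition 4.3:* If δ ≥ 1/3, take z = U. Otherwise we make three corrections.

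*i) Loads.* Both $z^K(h,v)$ and $z^{\{v\}}(h,v)$ lie at most δ/N below the entering sum of w at (h,v). Since v has load one in $z^{\{v\}}$, its load in $z^K$ is within δ of one.

Put η = 3δ. Apply Lemma A.3 with $\lambda_v=(1-\eta)\big(1-\sum_hz^K(h,v)\big)/\eta$ to obtain $\zeta^K$. Then

$$\tilde z^K=(1-\eta)z^K+\eta\zeta^K\in P_K\cap PQ.$$

With $\tilde w=(1-\eta)w+8\eta U$, each vector $\tilde w-\tilde z^K$ is 25δ-light.

*ii) Differences concentrated on few arcs.* Put α = 1000δ. Apply Lemma A.2 to $(\tilde w-\tilde z^K)/\alpha$ to obtain $\xi^K\in T$. The vectors $q^K=\tilde z^K+\alpha\xi^K$ satisfy

$$\tilde w\le q^K\le\tilde w+\alpha B_1U.$$

Each $q^K$ is a flow whose value and loads all equal 1+α.

*iii) The remaining differences.* Put β = 40αB₁. By Lemma A.1, the point $\psi^K=U+(q^\emptyset-q^K)/\beta$ lies in T. Define

$$z=\frac{q^\emptyset+\beta U}{1+\alpha+\beta}=\frac{\tilde z^K+\alpha\xi^K+\beta\psi^K}{1+\alpha+\beta}.$$

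The first expression does not depend on K. The second shows that $z\in P_K$ for every |K| ≤ r. Finally, $z\le\tilde w+(\alpha B_1+\beta)U\le w+O(\delta)U$. Δ
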